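\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Quaternion Sliding Variables:\\
A Short Proof of Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main result of Lopez and Slotine: on their quaternion sliding manifold, the attitude error converges exponentially from every initial orientation.
The proof consists of differentiating one function, which satisfies a linear equation even at an error of $180^\circ$.
It needs no added hypothesis, gives the exact rate, and also bounds the error off the manifold.
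The tracking guarantee for their nonlinear PD controller is then proved, jumps of the sliding variable included, when the inertia $J$ and gain $K$ satisfy $JK+KJ\succ0$.
A counterexample with arbitrarily small disturbances shows that the guarantee is false whenever this condition fails.
\end{abstract}

\section{INTRODUCTION}

No continuous time-invariant feedback can globally stabilize the orientation of a rigid body \cite{bhat}.
A common remedy is to describe the orientation error by a quaternion and to switch the feedback with the sign of its real part.
Sliding surfaces with such a sign go back to Vadali \cite{vadali} for regulation and to Crassidis, Vadali, and Markley \cite{crassidis} for tracking.
The main result of Lopez and Slotine \cite[Prop.~1]{source} is that motion on such a surface converges globally and exponentially.
Each of their three controllers relies on it.

The proof in \cite{source} uses the squared norm of the vector part of the error as a Lyapunov function.
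The decay rate of this function vanishes at a \emph{half-turn}, i.e., an error of $180^\circ$, so a second argument is needed there.
The later proofs in \cite{manipulator,cascade} obtain an explicit rate by adding a lemma that solves a nonlinear differential equation, and they keep the second argument.

The contribution of this note is a proof that needs neither step.
A different Lyapunov function obeys $\dot V=-\lambda V$ on the \emph{whole} sliding manifold.
The same calculation gives an estimate off the manifold, which is the step that the controller proofs in \cite{source} attribute to a hierarchy of systems without deriving it.
The note then turns to the nonlinear PD theorem \cite[Thm.~1]{source}, whose original proof does not account for jumps of the sliding variable.
That theorem is proved when $JK+KJ\succ0$ and disproved otherwise.

\section{BACKGROUND \& PROBLEM FORMULATION}

Write $\otimes$ for the quaternion product, $q^*$ for the conjugate, and $\one=(1,0,0,0)$.
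The real part of $p\otimes q$ is $p^\circ q^\circ-\vec p^{\,\top}\vec q$.
The unit quaternions $q$ and $-q$ describe the same orientation.
The rigid body model is
\begin{equation}
\label{eq:body}
\begin{aligned}
\dot q&=\tfrac12\,q\otimes(0,\omega),\\
J\dot\omega&=-\omega\times J\omega+f(q,\omega)+M_b+d,
\end{aligned}
\end{equation}
with $q\in\mathbb S^3$, inertia $J=J^\top\succ0$, torque $M_b$, and disturbance $d$.
The reference obeys $\dot q_d=\frac12q_d\otimes(0,\omega_d)$ for an arbitrary locally absolutely continuous $\omega_d$.
A \emph{trajectory} is a locally absolutely continuous function that satisfies its equations almost everywhere (a.e.).
All estimates hold for every trajectory, for as long as it is defined.

Define the errors
\[
q_e=(a,v):=q_d^*\otimes q,\qquad \omega_e:=\omega-\omega_d,
\]
where $a^2+\|v\|^2=1$.
The real part of $2\dot q_e=q_e\otimes(0,\omega)-(0,\omega_d)\otimes q_e$ gives
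\begin{equation}
\label{eq:a}
\dot a=-\tfrac12\,v^\top\omega_e .
\end{equation}
The sliding variable of \cite{source} is
\begin{equation}
\label{eq:s}
s=\omega_e+\lambda\sigma v,\qquad
\sigma:=\begin{cases}1&a\ge0,\\-1&a<0,\end{cases}
\end{equation}
with $\lambda>0$.
The goal is to bound the distance from $q_e$ to the identity orientation $\{\pm\one\}$, namely
\[
E:=\|q_e-\sigma\one\|=\sqrt{2(1-|a|)} .
\]

\begin{remark}
The componentwise kinematics in \cite{source} omit the factor $\frac12$, which doubles the rate stated there.
In \cite{manipulator,cascade}, $\lambda$ is replaced by $2\lambda$ and $\omega_d$ by $R_e^\top\omega_d$, where $R_e$ is the rotation matrix of $q_e$.
Since $R_ev=v$, equation \eqref{eq:a} holds with either definition of $\omega_e$, and so do all results below.
\end{remark}

\section{CONVERGENCE ON THE SLIDING MANIFOLD}

\subsection{Overview}
This section proves the main result, extends it to $s\ne0$, and compares the argument with earlier ones.
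The Lyapunov function is
\[
V:=\frac{1-|a|}{1+|a|}=\frac{\|v\|^2}{(1+|a|)^2}\in[0,1].
\]
Since $E^2=2(1+|a|)V$, it satisfies $2V\le E^2\le4V$.

\subsection{A Linear Lyapunov Identity}
Proposition~\ref{prop:main} is \cite[Prop.~1]{source} with explicit constants.
Its hypothesis holds for any trajectory that starts on $\mathcal S=\{s=0\}$ when $\mathcal S$ is invariant.

\begin{proposition}
\label{prop:main}
If $s=0$ for all $t\ge0$, then for every initial orientation $V(t)=e^{-\lambda t}V(0)$, and $q_e$ converges to $\one$ or to $-\one$ with
\[
E(t)\le\sqrt2\,e^{-\lambda t/2}E(0).
\]
\end{proposition}

\begin{proof}
The function $|a|$ is locally absolutely continuous with derivative $\sigma\dot a$ a.e.
(If $|a|$ is differentiable at a zero of $a$, then this point is a minimum and both derivatives vanish.)
By \eqref{eq:a} and \eqref{eq:s},
\begin{equation}
\label{eq:key}
\dot V=\frac{\sigma v^\top\omega_e}{(1+|a|)^2}
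=-\lambda V+\frac{\sigma v^\top s}{(1+|a|)^2}\quad\text{a.e.}
\end{equation}
With $s=0$ this gives $V(t)=e^{-\lambda t}V(0)$, and the bound follows from $2V\le E^2\le4V$.
For $t>0$ one has $V<1$, so $a\ne0$ and $\sigma$ is constant.
\end{proof}

The rate $\lambda/2$ is exact because $E^2\ge2V$.
Identity \eqref{eq:key} holds for any $s$, which yields the following extension.

\begin{corollary}
\label{cor:iss}
Along every trajectory, under any control,
\begin{equation}
\label{eq:iss}
E(t)\le\sqrt2\,e^{-\lambda t/2}E(0)+\int_0^te^{-\lambda(t-\tau)/2}\|s(\tau)\|\,d\tau .
\end{equation}
\end{corollary}

\begin{proof}
The function $\rho:=\sqrt V=\|v\|/(1+|a|)$ is locally absolutely continuous.
Where $\rho>0$, dividing \eqref{eq:key} by $\rho$ gives $2\dot\rho\le-\lambda\rho+\|s\|$.
At a zero of $\rho$ the derivative vanishes if it exists, so the inequality holds a.e.
Integrate it and use $\sqrt2\rho\le E\le2\rho$.
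\end{proof}

In particular, $s\to0$ implies $E\to0$.
If $\|s\|\le c$ from some time on, then $q_e$ approaches the region $E\le2c/\lambda$ exponentially.

\subsection{Comparison to Earlier Proofs}
The proofs in \cite{source,manipulator,cascade} differentiate $U=\|v\|^2$ along the vector kinematics.
In the present normalization they arrive at
\[
\dot U=-\lambda U\sqrt{1-U}.
\]
This equation admits the constant solution $U=1$, so it cannot by itself imply global convergence.
All three papers therefore return to the equation for $a$ to argue that trajectories leave the half-turn.
For $U<1$, \cite[Lemma~1]{manipulator} and \cite[Lemma~2]{cascade} solve the equation by a substitution and separation of variables.
Their constant of integration is exactly $V(0)$, so the decay law in Proposition~\ref{prop:main} is already known in an equivalent form.
The simplification is to differentiate $V$ itself.
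Unlike $U=1-a^2$, it has nonzero slope in $|a|$ at the half-turn.
The single line \eqref{eq:key} thus replaces the vector kinematics, the nonlinear equation, and the escape argument, and it remains valid for $s\neq0$.

The ingredients are classical.
The motion of the real part on the sliding surface is studied in \cite{vadali,crassidis}, and Lyapunov functions built on $1-|a|$ are standard, e.g., \cite{thienel}.
If $\theta\in[0,\pi]$ is the error angle, then $\sqrt V=\tan(\theta/4)$ is the norm of the modified Rodrigues parameters, used for Lyapunov analysis in \cite{tsiotras}.
Rodrigues coordinates are used to solve attitude error dynamics exactly in \cite{berkane}, and a scalar equation for $\theta$ under vector-part feedback appears in \cite{pupa}.

\section{CONTROL ACROSS THE HALF-TURN}

\subsection{Overview}
By Corollary~\ref{cor:iss}, a controller only has to make $s$ small.
Away from $\mathcal S$, however, the body can pass through a half-turn, where $s$ jumps.
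When $\sigma$ switches to $-\sigma$, the function $s^\top Js$ used in \cite{source} changes by $-4\lambda\sigma v^\top J\omega_e$, which can be positive.
In contrast, $\|s\|^2$ changes by $-4\lambda\sigma v^\top\omega_e=-8\lambda|\dot a|\le0$.
This section therefore uses the Euclidean norm, as does \cite{cascade}, where jumps are not considered.

\begin{assumption}
\label{as:d}
The quantities $J$ and $f$ are known, and $d$ is measurable with $|d_i|\le D_i$ for $i=1,2,3$.
\end{assumption}

\subsection{Nonlinear PD Control}
For a gain $K=K^\top\succ0$, which is diagonal in \cite{source}, the control law is\footnote{The law is printed with $+f$ in \cite{source}, but the proof there cancels $f$, so $-f$ is intended.}
\begin{equation}
\label{eq:pd}
M_b=J\dot\omega_d+\omega\times J\omega-f-\lambda\sigma J\dot v-Ks .
\end{equation}
With $A:=J^{-1}K$, the second equation of \eqref{eq:body} becomes
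\begin{equation}
\label{eq:loop}
\dot\omega_e+\lambda\sigma\dot v=-As+J^{-1}d .
\end{equation}
Let $\kappa$ be the least eigenvalue of $\frac12(A+A^\top)$.
Since $J(A+A^\top)J=JK+KJ$, one has $\kappa>0$ if and only if
\begin{equation}
\label{eq:cond}
JK+KJ\succ0 .
\end{equation}
This holds for every positive diagonal gain when the body axes are principal axes, and for every $J$ when $K=kI$.
The condition is absent from \cite[Thm.~1]{source}, but Section~\ref{sec:counter} shows that it is necessary.

\begin{theorem}
\label{thm:pd}
Suppose Assumption~\ref{as:d} and \eqref{eq:cond} hold.
Set $\delta:=\|J^{-1}\|\,\|D\|$ and $\mu:=\min\{\kappa,\lambda/2\}$.
Then every trajectory of \eqref{eq:body} under \eqref{eq:pd} satisfies
\begin{align}
\|s(t)\|&\le e^{-\kappa t}\|s(0)\|+\frac\delta\kappa\left(1-e^{-\kappa t}\right),\label{eq:sbound}\\
E(t)&\le\left(\sqrt2E(0)+t\|s(0)\|\right)e^{-\mu t}+\frac{2\delta}{\kappa\lambda}.\label{eq:Ebound}
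\end{align}
\end{theorem}

\begin{proof}
Let $z:=e^{\kappa t}\|s\|$ and $y:=2\lambda e^{2\kappa t}v^\top\omega_e$, so that
\begin{equation}
\label{eq:z}
z^2=e^{2\kappa t}\left(\|\omega_e\|^2+\lambda^2\|v\|^2\right)+\sigma y .
\end{equation}
On the right, everything except $\sigma$ is locally absolutely continuous.
The functions $\sigma_n:=\tanh(n^2a+n)$ tend to $\sigma$ at every time, including times when $a=0$.
By \eqref{eq:a}, $\dot ay\le0$, and hence $\dot\sigma_ny\le0$.
The product rule and dominated convergence give
\[
[\sigma y]_0^t=\lim_n\,[\sigma_ny]_0^t
\le\lim_n\int_0^t\sigma_n\dot y\,d\tau=\int_0^t\sigma\dot y\,d\tau .
\]
An upper bound is therefore obtained by differentiating \eqref{eq:z} with $\sigma$ held fixed.
Using \eqref{eq:loop} and $s^\top As\ge\kappa\|s\|^2$,
\begin{align*}
[z^2]_0^t&\le2\int_0^te^{2\kappa\tau}\left(\kappa\|s\|^2+s^\top(\dot\omega_e+\lambda\sigma\dot v)\right)d\tau\\
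&\le2\delta\int_0^te^{\kappa\tau}z\,d\tau .
\end{align*}
For $\epsilon>0$ put $F(t):=\epsilon+z(0)^2+2\delta\int_0^te^{\kappa\tau}z\,d\tau$.
Then $z\le\sqrt F$, so $\frac{d}{dt}\sqrt F\le\delta e^{\kappa t}$ a.e.
Integrating and letting $\epsilon\to0$ proves \eqref{eq:sbound}.
Substituting \eqref{eq:sbound} into \eqref{eq:iss} proves \eqref{eq:Ebound}.
\end{proof}

\begin{remark}
No assumption is made on the number or spacing of the switches.
The smoothing of $\sigma$ is the usual device behind Kato's inequality \cite{kato}, and the step with $F$ is the classical square-root form of Gronwall's lemma.
\end{remark}

Since $\|\omega_e\|\le\|s\|+\lambda E$, both attitude and velocity errors converge exponentially to a region of size proportional to $\|D\|$.
They converge to zero when $D=0$.

\section{NECESSITY OF THE GAIN CONDITION}
\label{sec:counter}

When \eqref{eq:cond} fails, there is a half-turn from which the controller does not push a resting body away.
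Proposition~\ref{prop:counter} shows that a small disturbance can then keep the body oscillating about that orientation.

\begin{proposition}
\label{prop:counter}
Suppose \eqref{eq:cond} fails, and let $q_d\equiv\one$.
For every $\lambda>0$ and $\epsilon>0$, there are a piecewise continuous disturbance with $\|d\|\le\epsilon$ and a periodic trajectory of \eqref{eq:body} under \eqref{eq:pd} with $|a|\le\epsilon$ for all time.
\end{proposition}

\begin{proof}
Choose a unit vector $u$ with $u^\top Au\le0$.
For $h>0$ put $m:=Au-hu$, so that $u^\top m<0$.
Let $\phi$ be the $2h$-periodic function equal to $\frac\lambda2t(h-|t|)$ on $[-h,h]$.
It has a Lipschitz derivative, and $\ddot\phi=-\lambda\,\mathrm{sgn}(\phi)$ a.e.
With $\beta:=\|m\|\phi/2$, set
\[
q:=(0,u)\otimes\Big(\cos\beta,\ \frac{m}{\|m\|}\sin\beta\Big),\qquad\omega:=\dot\phi\,m .
\]
This pair satisfies the first equation of \eqref{eq:body}, and $q_e=q$, $\omega_e=\omega$.
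For small $h$, the real part $a=-(u^\top m/\|m\|)\sin\beta$ has the sign of $\phi$.
Hence $\dot\omega=-\lambda\sigma m$ a.e., and \eqref{eq:loop} holds with
\[
d:=J\left[\lambda\sigma\,(Av-m+\dot v)+A\omega\right].
\]
As $h\to0$, one has $m\to Au$, while $\phi$ and $\dot\phi$ tend to zero uniformly in time.
So do $a$, $v-u$, $\omega$, and $\dot v$, and therefore so does $d$.
\end{proof}

Thus, however small the positive bounds $D_i$ are, the error can remain arbitrarily close to its maximum of $180^\circ$.
The trajectory crosses $a=0$ transversally at isolated times, so the example does not depend on the value given to $\sigma$ at $a=0$.
Condition \eqref{eq:cond} can fail for a physical body with positive diagonal gains.
For instance, take
\[
J=\begin{bmatrix}2&1&0\\1&2&0\\0&0&3\end{bmatrix},\qquad K=\mathrm{diag}(1,16,1).
\]
The principal moments are $1,3,3$, and $x=(4,1,0)^\top$ gives $x^\top Ax=-4/3$.

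\section{DISCUSSION}

Global exponential convergence on the quaternion sliding manifold, its exact rate, and its robustness to nonzero $s$ all follow from identity \eqref{eq:key}.
For the nonlinear PD controller, the attitude error converges along every trajectory to a region that shrinks with the disturbance bound exactly when $JK+KJ\succ0$.
Corollary~\ref{cor:iss} also supplies the passage from $s$ to $q_e$ for the robust and adaptive controllers of \cite[Thms.~2 and~3]{source}.
The claims those two theorems make about $s$ itself are not reproved here, and they would need their own analysis of the jumps.
As in \cite{source}, the state is assumed to be measured exactly.
Robustness to measurement noise near the half-turn calls for other tools, such as hysteresis \cite{mayhew}.

\end{document}
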